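\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trunc}{\operatorname{trunc}}
\newcommand{\defproblem}[3]{\medskip\noindent\fbox{\begin{minipage}{0.95\textwidth}
#1\\ \textbf{Input:} #2\\ \textbf{Task:} #3\end{minipage}}\medskip}

\title{Minimum-Cost Flow without Nested Scaling:\\
Near-Linear Bit Complexity for Integers of Any Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

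\begin{document}
\maketitle

\begin{abstract}
Minimum-Cost Flow on $m$ edges can be solved in near-linear time when all numbers are polynomially bounded. For integers up to $W$, the known extension scales costs and capacities in two nested loops and pays a factor $\log^2 W$, although the numbers of the input occupy only $\Oh(m\log W)$ bits. Bringmann, K\"unnemann and W\k{e}grzycki asked whether such a second logarithm is necessary for approximate shortest paths. We show that exact Minimum-Cost Flow does not need it.
\begin{itemize}
\item Minimum-Cost Flow has expected bit complexity $\tOh(m\log W)$ for every $W$. This is the cost of reading the input, up to factors polylogarithmic in its length. The bound comes from a deterministic black-box reduction to $\Oh(\log m\cdot\log(mW))$ polynomially bounded instances.
\item On a Word RAM whose words hold the input numbers, a randomized algorithm needs only $\tOh(\sqrt n\,(m+\log W))$ operations, where $n$ is the number of vertices. For all $W\le 2^m$ this is $\tOh(m\sqrt n)$, compared with $\tOh(m^2)$ for Orlin's strongly polynomial algorithm. This result uses bitwise operations and does not apply to real inputs.
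\end{itemize}
Our main tool is that the central path of a flow problem is local in scale: near the path, an edge is affected only by edges whose flow is within a polynomial factor of its own.
\end{abstract}

\section{Introduction}

A scaling algorithm reads the numbers of its input bit by bit, and so it pays a factor $\log W$ on integers of absolute value at most $W$. Bringmann, K\"unnemann and W\k{e}grzycki~\cite{BKW} studied when this factor can be avoided for approximate All-Pairs Shortest Paths. They observed that the question has more than one meaning. If we count arithmetic operations, we may hope for a bound that does not mention $W$. If we count bit operations, one factor $\log W$ is spent on reading the input, and we may hope to avoid a second one.

We take up these questions for exact Minimum-Cost Flow, the problem for which both scaling~\cite{EK} and the technique of removing it by fixing edges~\cite{Tardos} were developed.

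\subsection{Scaling for Minimum-Cost Flow}

An instance consists of a directed graph with $n$ vertices and $m$ edges, together with integer capacities, costs and demands of absolute value at most $W$ (see Appendix~\ref{app:problems}). For $W=m^{\Oh(1)}$ the complexity is essentially settled. Chen et al.~\cite{CKLPPS} obtained time $m^{1+o(1)}$, this was derandomized in~\cite{det,decr}, and Wice~\cite{Wice} recently obtained expected time $\tOh(m)$. Throughout, $\tOh(T)$ stands for $T\log^{\Oh(1)}T$, so it never hides a factor $\log W$.

For long integers there are two approaches.
\begin{itemize}
\item \emph{Nested scaling.} The problem has two kinds of numbers. An outer loop scales the costs, and each of its rounds scales all capacities again. With capacities up to $U$ and costs up to $C$, the running time is $m^{1+o(1)}\log U\log C$~\cite{CKLPPS,det}. This is quadratic in the length of the numbers.
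\item \emph{Strongly polynomial algorithms.} Orlin's algorithm~\cite{Orlin} performs $\tOh(m^2)$ additions and comparisons, that is, $\tOh(m^2\log W)$ bit operations. This is quadratic in the size of the graph.
\end{itemize}
For example, if $\log W=m$, the input has $\Oh(m^2)$ bits and both approaches take about $m^3$ bit operations. We therefore ask:

\begin{center}
\emph{Can Minimum-Cost Flow be solved with $\tOh(m\log W)$ bit operations for every $W$?}
\end{center}

\noindent This is the bit complexity that a strongly polynomial algorithm would achieve with a near-linear number of additions and comparisons.

\subsection{Our Results}

The answer is yes, and the proof does not look inside the recent flow algorithms. Let $L:=\lceil\log(mW)\rceil$. We call an instance \emph{small} if it has $\Oh(m\log m)$ edges and all its numbers are bounded by $m^{\Oh(1)}$.

\begin{theorem}\label{thm:reduction}
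Minimum-Cost Flow can be solved deterministically by solving $\Oh(L\log m)$ small instances and performing $\tOh(mL)$ further bit operations.
\end{theorem}

Small instances can be solved in expected time $\tOh(m)$~\cite{Wice} and in deterministic time $m^{1+o(1)}$~\cite{det,decr}. This gives our main result.

\begin{corollary}\label{cor:main}
Minimum-Cost Flow has expected bit complexity $\tOh(m\log W)$ and deterministic bit complexity $m^{1+o(1)}\cdot\tOh(\log W)$.
\end{corollary}

The output alone can have $\Omega(m\log W)$ bits, so the first bound is optimal in both parameters, up to factors polylogarithmic in $m\log W$. To the best of our knowledge, no earlier algorithm is almost linear in $m$ and in $\log W$ at the same time. The corollary also covers the transportation problem and weighted bipartite $b$-matching.

Apart from a near-linear amount of bookkeeping, our reduction works on short numbers, and each of its steps is parallel. A machine that handles the input numbers in unit time can therefore process many edges in one word.

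\begin{theorem}\label{thm:word}
On a Word RAM with word size $w=\Omega(L)$, Minimum-Cost Flow can be solved with high probability using $\tOh(\sqrt n\,(m+\log W))$ operations. In particular, $\tOh(m\sqrt n)$ operations suffice for all $W\le2^m$.
\end{theorem}

For $\log W=m$ this improves on the $\tOh(m^2)$ operations of Orlin's algorithm. Theorem~\ref{thm:word} falls short of being strongly polynomial: it uses bitwise operations, and the bound grows again when $\log W$ exceeds $m$. We prove nothing about the number of additions and comparisons needed on real inputs.

\subsection{Technical Overview}

After a standard transformation there are no capacities. Every edge $e$ has a flow $x_e\ge0$ and a slack, or reduced cost, $s_e\ge0$, and optimality means that $x_es_e=0$ for all $e$. The \emph{$\mu$-center} is the feasible pair with $x_es_e=\mu$ for all $e$, and these points form the \emph{central path}. Halving $\mu$ only $\Oh(L)$ times leads from an easy starting point to a point that reveals an optimum. Our goal is to pay $\tOh(m)$ bit operations per halving on average. There are two obstacles.

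The first is \emph{range}. At a single point of the path, the flows on different edges may differ by a factor $2^{\Theta(L)}$. We show that this does not matter.

\begin{theorem}[Centering without Scaling]\label{thm:center}
Fix a constant $a\ge1$ and let $\mu$ be a power of two. Suppose that we are given a positive flow $x$ and a positive slack vector $s$ with $\Oh(\log m)$-bit mantissas and arbitrary exponents, and that every product $x_es_e$ is within a factor $m^{\Oh(1)}$ of $\mu$. Then we can compute every entry of the $\mu$-center of $(x,s)$ up to relative error $m^{-a}$, by solving $\Oh(\log m)$ small instances and performing $\tOh(m)$ operations on mantissas and exponents.
\end{theorem}

To find the value of an edge, we contract all edges with much larger flow and delete all edges with much smaller flow. The Locality Lemma (Lemma~\ref{lem:local}) says that this hardly changes the answer. Each edge is needed in only three of these minors, and after rescaling they all have polynomially bounded numbers.

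The second obstacle is \emph{precision}. Keeping $x$ and $s$ exactly feasible would cost $\Theta(mL)$ bit operations per halving. However, the next $k$ halvings depend only on the leading $\Oh(k+\log m)$ bits of each entry. We therefore recurse: we perform $k/2$ halvings on truncated numbers, restore the lost bits along a maximum spanning tree, and perform the other $k/2$ halvings on truncated numbers again. The restoration is also local in scale and costs $\tOh(mk)$ bit operations.

\subsection{Further Related Work}

\paragraph{Scaling and contraction.}
Capacity scaling goes back to Edmonds and Karp~\cite{EK}, and Ahuja et al.~\cite{AGOT} combined it with cost scaling. Deleting and contracting edges that are irrelevant at the current scale underlies the algorithms of Tardos~\cite{Tardos} and Orlin~\cite{Orlin}. It also underlies the algorithm for undirected graphs in~\cite{BKW}, where each edge takes part in only a few scales. Those algorithms visit the scales in turn, while one centering step of ours treats all scales at once. Fischer, Polak and Schmidt~\cite{FPS} study a reduction from real to integer weights for All-Pairs Shortest Paths.

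\paragraph{Interior point methods.}
Grouping the variables near the central path by magnitude is the idea of the layered steps of Vavasis and Ye~\cite{VY}, and Lemma~\ref{lem:mono} is a form of their near-monotonicity lemma. They use layers to bound the number of iterations; we use them to make each iteration cheap. Becker, Karrenbauer and Mehlhorn~\cite{BKM} use contractions and deletions to run an interior point method for flows on integers of $\Oh(L)$ bits.

\paragraph{Other ingredients.}
Our recursion on the precision is modelled on the fast GCD algorithm~\cite{Schoenhage}. Minimizing a separable convex function through piecewise linear approximations is classical~\cite{HS}. Running a sorting network inside machine words is also a known technique~\cite{AH}. We include proofs of the versions that we need.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and the machine model. Section~\ref{sec:mcf} reduces Minimum-Cost Flow to following the central path, and Section~\ref{sec:follow} follows the path with few bits, using Theorem~\ref{thm:center}. That theorem is proved in Section~\ref{sec:center}. Section~\ref{sec:word} treats the Word RAM.

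\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Logarithms have base two unless indicated, and $m,W\ge2$. Inequalities and absolute values of vectors are taken entrywise. Graphs are directed and may have loops and parallel edges, but connectivity, trees and cycles ignore directions. We fix a power of two $N$ with $100m\le N\le m^{\Oh(1)}$.

\paragraph{Circulations and tensions.}
A \emph{circulation} is a vector in $\mathbb R^E$, with entries of any sign, whose inflow equals its outflow at each vertex. A \emph{tension} is a vector of the form $(y_u-y_v)_{(u,v)\in E}$. The two spaces are orthogonal complements. We identify a traversed simple cycle with its circulation $\chi\in\{0,\pm1\}^E$. By flow decomposition, every circulation $d$ is a sum of at most $|E|$ terms $\lambda\chi$, where $\lambda>0$ and the cycle $\chi$ \emph{conforms} to $d$, meaning that $\chi_fd_f>0$ on each of its edges $f$. In particular, $\lambda\le|d_f|$ on these edges.

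\paragraph{Pairs and centers.}
A \emph{pair} $(x,s)$ consists of two positive vectors in $\mathbb R^E$. It is \emph{$(\mu,\rho)$-central} if $\mu/\rho\le x_es_e\le\rho\mu$ for all $e$. We call $(x,s)$ and $(x',s')$ \emph{equivalent} if $x-x'$ is a circulation and $s-s'$ is a tension. In this case $\ip{x-x'}{s-s'}=0$, that is,
\begin{equation}\label{eq:orth}
\ip{x}{s'}+\ip{x'}{s}=\ip{x}{s}+\ip{x'}{s'}.
\end{equation}
For $\mu>0$, the function $\sum_e(s_ez_e-\mu\ln z_e)$ has a unique minimizer $x^*$ among the positive vectors $z$ for which $z-x$ is a circulation. Its gradient at $x^*$ is a tension. Hence, with $s^*_e:=\mu/x^*_e$, the pair $(x^*,s^*)$ is equivalent to $(x,s)$. This pair is the \emph{$\mu$-center} of $(x,s)$.

\begin{lemma}\label{lem:mono}
On a graph with at most $m$ edges, let $(x,s)$ be $(\mu,N)$-central, and let $(x',s')$ be an equivalent pair with $x'_es'_e\le N\mu$ for all $e$. Then $x'\le N^3x$ and $s'\le N^3s$. In particular, each entry of the $\mu$-center is within a factor $N^3$ of the corresponding entry of $(x,s)$.
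\end{lemma}
\begin{proof}
By \eqref{eq:orth}, $x'_es_e\le2mN\mu\le2mN^2x_es_e$, and the same bound holds for $x_es'_e$. For the last statement, apply this in both directions.
\end{proof}

\paragraph{Building minors.}
Given edge weights, we will contract all edges of weight at least $\theta$, for many thresholds $\theta$. To do so, compute a maximum spanning forest and root it. Name the contracted vertex containing $v$ after the highest ancestor of $v$ that can be reached along forest edges of weight at least $\theta$. With pointers to the $2^i$-th ancestors, each storing the smallest weight that it skips, this name is found in $\Oh(\log m)$ steps. Thus, after $\tOh(m)$ preprocessing, each minor can be built in polylogarithmic time per edge that it keeps. Isolated vertices are ignored.

\subsection{Machine Model and Input Format}

The input consists of integers in binary, and we assume that the graph has no isolated vertices. For bit complexity we use a RAM with words of $\Oh(\log(mL))$ bits, and charge each step polylogarithmically many bit operations. Intermediate values are floating-point numbers whose exponents fit in a constant number of words. We write $\trunc_p$ for truncation to the $p$ leading bits. If $\bar z=\trunc_p(z)$ and $z>0$, then $0\le z-\bar z\le2^{1-p}\bar z$. Every parameter $\mu$ is a power of two.

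Only Section~\ref{sec:word} uses long words. There we assume $w=\Omega(L)$, and addition, comparison, bitwise Boolean operations, shifts and drawing a random word take unit time.

\section{Minimum-Cost Flow in Near-Linear Bit Complexity}\label{sec:mcf}

We derive Theorem~\ref{thm:reduction} from the following statement, which is proved in Section~\ref{sec:follow}.

\begin{theorem}[Path Following]\label{thm:follow}
Let $K$ be a power of two. Let $(x,s)$ be a $(\mu,4)$-central pair on a connected graph with $m$ edges, whose entries lie in $[2^{-K},2^K]$ and have at most $2K$ significant bits. Then we can compute, exactly, an equivalent $(2^{-K}\mu,4)$-central pair by solving $\Oh(K\log m)$ small instances and performing $\tOh(mK)$ bit operations.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Denote the capacities, costs and demands by $u$, $c$ and $b$. We may assume that the demands sum to zero and that all capacities are positive.

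\paragraph{Removing the capacities.}
Replace each edge $e=(v,v')$ by a \emph{subdivision vertex} $e$ of demand $u_e$, an edge $(v,e)$ of cost $c_e$ and an edge $(v',e)$ of cost $0$, and decrease the demand of $v'$ by $u_e$. A flow of $f_e$ on the old edge corresponds to flows $f_e$ and $u_e-f_e$ on the new ones. Next, add a root of demand $0$ and join it to each original vertex by one edge in each direction.

Call the resulting uncapacitated graph $G$. It is connected. From now on $m$ denotes its number of edges, which has grown by a constant factor. The edges at the root get cost $M$, the smallest power of two with $M\ge4mW$. We keep the name $c$ for the new cost vector.

Suppose that some feasible flow $z$ of $G$ avoids the root, and let $x$ be a feasible flow that uses it. One term of the decomposition of $z-x$ lowers the flow on two root edges. Its cycle costs at most $-2M+mW<0$, so $x$ is not optimal. An optimal flow of $G$ therefore either avoids the root and solves the original instance, or shows that the original instance is infeasible.

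\paragraph{A starting point.}
Put flow $u_e/2$ on both edges entering the subdivision vertex $e$, and flow $M$ on each root edge. Every original vertex now misses its demand by at most $mW\le M$. We repair this by adding flow to one of its two root edges, and obtain a feasible flow $x$.

Let $Y_e:=M^22^{-\lfloor\log u_e\rfloor}$, so that $M^2\le u_eY_e<2M^2$ and $Y_e\ge2W$. Obtain $s$ from $c$ by adding $Y_e$ on both edges entering $e$, for each subdivision vertex $e$. Then $s-c$ is a tension. The product of flow and slack lies in $[M^2/4,3M^2/2]$ on these edges and in $[M^2,2M^2]$ on the root edges. Hence $(x,s)$ is $(M^2,4)$-central.

Let $K=\Oh(L)$ be the smallest power of two with $2^K\ge M^2N^2$. All entries of $(x,s)$ are multiples of $1/2$ between $1/2$ and $2M^2$, so Theorem~\ref{thm:follow} applies. It yields a feasible flow $\hat x>0$ and a vector $\hat s>0$ such that $\hat s-c$ is a tension and
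\[
\ip{\hat x}{\hat s}\le\frac{4m}{N^2}<\frac1{2m}.
\]

\paragraph{Rounding.}
By linear programming duality and total unimodularity, there are a feasible flow $x^{\mathrm{opt}}$ and an integer vector $s^{\mathrm{opt}}\ge0$ such that $s^{\mathrm{opt}}-c$ is a tension and $\ip{x^{\mathrm{opt}}}{s^{\mathrm{opt}}}=0$. Identity~\eqref{eq:orth} gives $\ip{\hat x}{s^{\mathrm{opt}}}<1/(2m)$. Thus $s^{\mathrm{opt}}$ vanishes on
\[
B:=\{e\mid\hat x_e\ge1/(2m)\},
\]
and every feasible flow supported on $B$ is optimal by complementary slackness.

The fractional part $\hat x-\lfloor\hat x\rfloor$ is a flow for some integer demands of absolute value at most $m$. Consider the small instance on $G$ with these demands, unit capacities, cost $0$ on $B$ and cost $1$ elsewhere. The fractional part costs less than $1$, so an integral optimum $z$ costs $0$. Then $\lfloor\hat x\rfloor+z$ is a feasible integral flow supported on $B$, and we return it.
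\end{proof}

\section{Following the Central Path with Few Bits}\label{sec:follow}

In this section we prove Theorem~\ref{thm:follow}, assuming Theorem~\ref{thm:center}. The recursive calls return short approximations, which need not be feasible.

\begin{definition}
Let $0<\delta\le N^{-2}$. A \emph{$\delta$-guide for $(x,s)$ at $\nu$} is a $(\nu,2)$-central pair $(\tilde x,\tilde s)$ with $\Oh(\log m)$-bit mantissas such that some pair $(x^\circ,s^\circ)$ equivalent to $(x,s)$ satisfies
\[
|x^\circ-\tilde x|\le\delta\tilde x\qquad\text{and}\qquad|s^\circ-\tilde s|\le\delta\tilde s.
\]
We call $(x^\circ,s^\circ)$ a \emph{witness}. It is used only in the analysis.
\end{definition}

If $(x,s)$ is $(\nu,N)$-central and has $\Oh(\log m)$-bit mantissas, then Theorem~\ref{thm:center}, with a large enough constant $a$, computes an $N^{-3}$-guide at $\nu$. The witness is the $\nu$-center. We denote this procedure by $\textsc{Center}(x,s,\nu)$.

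\subsection{Dropping Bits}

During $k$ halvings no entry changes by much more than a factor $2^k$. As a result, a guide survives a small relative change of the starting pair.

\begin{lemma}\label{lem:drop}
Let $(x,s)$ be $(\mu,N)$-central, let $k\ge0$, and let $(\tilde x,\tilde s)$ be a $\delta$-guide for $(x,s)$ at $2^{-k}\mu$. Put $\Lambda:=2^kN^5$.
\begin{enumerate}
\item[(i)] Each entry of $(\tilde x,\tilde s)$ is within a factor $\Lambda$ of the corresponding entry of $(x,s)$.
\item[(ii)] Let $(x',s')$ be a pair with $|x'-x|\le\eps x$ and $|s'-s|\le\eps s$, where $\delta+\Lambda\eps\le N^{-2}$. Then $(\tilde x,\tilde s)$ is a $(\delta+\Lambda\eps)$-guide for $(x',s')$ at $2^{-k}\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:mono} applies to the witness and gives $\tilde x\le2N^3x$ and $\tilde s\le2N^3s$. Consequently,
\[
x_e\le\frac{N\mu}{s_e}\le\frac{2N^4\mu}{\tilde s_e}\le4N^42^k\,\tilde x_e\le\Lambda\tilde x_e,
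\]
and in the same way $s_e\le\Lambda\tilde s_e$. This proves (i). For (ii), take $(x^\circ+x'-x,\ s^\circ+s'-s)$ as the new witness and use (i).
\end{proof}

\subsection{Restoring Bits}

Next we turn a guide back into a pair that is feasible to high precision.

\begin{lemma}[Lifting]\label{lem:lift}
Let the graph be connected. Let $(x,s)$ be $(\mu,N)$-central, and let $(\tilde x,\tilde s)$ be a $\delta$-guide for it at $\nu=2^{-k}\mu$. There is a pair $(\hat x,\hat s)$ equivalent to $(x,s)$ with
\begin{equation}\label{eq:close}
|\hat x-\tilde x|\le\tilde x/N\qquad\text{and}\qquad|\hat s-\tilde s|\le\tilde s/N.
\end{equation}
Moreover, let $p\ge k+\log N$ and suppose that $(x,s)$ has $\Oh(p)$-bit mantissas. With $\tOh(m)$ operations on exponents and $\tOh(mp)$ bit operations, we can compute a pair $(x',s')$ with $|x'-\hat x|\le2^{-p}\tilde x$ and $|s'-\hat s|\le2^{-p}\tilde s$. Both $(\hat x,\hat s)$ and $(x',s')$ are $(\nu,4)$-central.
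\end{lemma}
\begin{proof}
Let $T$ be a maximum spanning tree for the weights $\tilde x$. For $f\notin T$, let $\chi^f$ be its fundamental cycle, oriented so that $\chi^f_f=1$. If a tree edge $e$ lies on this cycle, then
\begin{equation}\label{eq:order}
\tilde x_f\le\tilde x_e,\qquad\text{and hence}\qquad\tilde s_e\le4\tilde s_f.
\end{equation}
There are unique vectors $(\hat x,\hat s)$ equivalent to $(x,s)$ such that $\hat x=\tilde x$ outside $T$ and $\hat s=\tilde s$ on $T$. Their remaining entries, for $e\in T$ and $f\notin T$, are
\begin{equation}\label{eq:lift}
\hat x_e=x_e+\sum_{f'\notin T}\chi^{f'}_e(\tilde x_{f'}-x_{f'}),\qquad
\hat s_f=s_f-\sum_{e'\in T}\chi^f_{e'}(\tilde s_{e'}-s_{e'}).
\end{equation}
By uniqueness, \eqref{eq:lift} also holds with the witness in place of $(x,s)$. Together with \eqref{eq:order}, this gives $|\hat x_e-\tilde x_e|\le(m+1)\delta\tilde x_e$ and $|\hat s_f-\tilde s_f|\le(4m+1)\delta\tilde s_f$. Since $\delta\le N^{-2}$, we obtain~\eqref{eq:close}.

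\paragraph{Omitting distant terms.}
Let $\Lambda:=2^kN^5$ and $R:=2^p\Lambda N$, and say that an edge $e$ lies in \emph{band} $\lfloor\log_R\tilde x_e\rfloor$. We define $(x',s')$ like $(\hat x,\hat s)$, except that we omit from \eqref{eq:lift} every term whose two edges are at least two bands apart. For such a term, with tree edge $e$ on the cycle of $f$, we have $\tilde x_f\le\tilde x_e/R$ and $\tilde s_e\le4\tilde s_f/R$. By Lemma~\ref{lem:drop}(i), the errors are at most
\[
m\Lambda\tilde x_e/R\le2^{-p}\tilde x_e\qquad\text{and}\qquad4m\Lambda\tilde s_f/R\le2^{-p}\tilde s_f.
\]
Both pairs are thus within relative distance $2/N$ of the guide, so they are $(\nu,4)$-central.

\paragraph{Running time.}
Let $G_t$ be the minor that keeps the edges of bands $t-1$ and $t$, contracts the tree edges of higher bands, and deletes everything else. Each edge is kept in two of these minors. By~\eqref{eq:order}, the kept tree edges form a spanning forest of $G_t$, and the fundamental cycles of $G_t$ are the original ones with the contracted edges left out.

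For the tree edges of band $t$, the remaining sums are entries of the circulation in $G_t$ that equals $\tilde x-x$ outside the forest. For the non-tree edges of band $t-1$, they are, up to sign, entries of the tension in $G_t$ that equals $\tilde s-s$ on the forest. The circulation is found by subtree sums, and the tension by sums along root paths. Both take a linear number of additions. By Lemma~\ref{lem:drop}(i), the numbers in each of the two computations become $\Oh(p)$-bit integers after a common shift.
\end{proof}

We write $\textsc{Lift}(x,s,\tilde x,\tilde s,p)$ for the pair $(x',s')$.

\subsection{Proof of Path Following}

Let $p(k):=2k+10\log N$. Algorithm~\ref{alg:follow} performs $k$ halvings, where $k$ is a power of two. We call its input \emph{valid} if $(x,s)$ arises from a $(\mu,4)$-central pair by $\trunc_{p(k)}$. A valid input is $(\mu,16)$-central.

\begin{algorithm}[h]
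\caption{$\textsc{Follow}(x,s,\mu,k)$}\label{alg:follow}
\begin{algorithmic}[1]
\If{$k=1$}
  \State \Return $\textsc{Center}(x,s,\mu/2)$
\EndIf
\State $h:=k/2$
\State $(\tilde x,\tilde s):=\textsc{Follow}(\trunc_{p(h)}(x,s),\ \mu,\ h)$
\State $(x',s'):=\textsc{Lift}(x,s,\tilde x,\tilde s,p(h))$
\State \Return $\textsc{Follow}(\trunc_{p(h)}(x',s'),\ 2^{-h}\mu,\ h)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:follow}
On a valid input, $\textsc{Follow}(x,s,\mu,k)$ returns an $N^{-2}$-guide for $(x,s)$ at $2^{-k}\mu$.
\end{lemma}
\begin{proof}
Let $\delta_1:=N^{-3}$ and $\delta_{2h}:=\delta_h+2^{-h}N^{-4}$, so that $\delta_k\le N^{-3}+N^{-4}\le N^{-2}$ for all $k$. We show by induction that the output is a $\delta_k$-guide. For $k=1$ the input is $(\mu/2,N)$-central and has short mantissas, so \textsc{Center} applies.

Let $k=2h$ and $\eps:=5\cdot2^{-p(h)}$. Then
\begin{equation}\label{eq:eps}
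\delta_h+2^hN^5\eps=\delta_h+5\cdot2^{-h}N^{-5}\le\delta_k.
\end{equation}
The first recursive call has a valid input, because truncating twice is the same as truncating once to the shorter length. It returns a $\delta_h$-guide for the truncated pair. By Lemma~\ref{lem:drop}(ii) and \eqref{eq:eps}, this is a $\delta_k$-guide for $(x,s)$ at $2^{-h}\mu$. Hence Lemma~\ref{lem:lift} applies. It shows that $(x',s')$ is $(2^{-h}\mu,4)$-central, so the second call has a valid input as well.

Denote that input by $(\bar x,\bar s)$, and let $(\hat x,\hat s)$ be the exact pair of Lemma~\ref{lem:lift}. Since $\tilde x\le3\bar x$, we have
\[
|\hat x-\bar x|\le2^{-p(h)}\tilde x+2^{1-p(h)}\bar x\le\eps\bar x,
\]
and likewise $|\hat s-\bar s|\le\eps\bar s$. The second call returns a $\delta_h$-guide for $(\bar x,\bar s)$ at $2^{-k}\mu$. By Lemma~\ref{lem:drop}(ii) and \eqref{eq:eps}, it is a $\delta_k$-guide for $(\hat x,\hat s)$, and therefore for the equivalent pair $(x,s)$.
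\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:follow}]
Truncation to $p(K)$ bits does not change the given pair, so $\textsc{Follow}(x,s,\mu,K)$ returns a guide at $2^{-K}\mu$. We evaluate \eqref{eq:lift} for this guide exactly and return $(\hat x,\hat s)$. By Lemma~\ref{lem:drop}(i), this takes $\Oh(m)$ additions of $\Oh(K+\log m)$-bit numbers.

The recursion has $K$ leaves, and each solves $\Oh(\log m)$ small instances. For every power of two $k\le K$ there are $K/k$ calls with parameter $k$. Each of them spends $mk\log^{\Oh(1)}(mK)$ bit operations of its own, which gives $\tOh(mK)$ in total. Here we use that exponents have $\Oh(\log(mK))$ bits, which follows by applying Lemma~\ref{lem:drop}(i) along a branch of the recursion.
\end{proof}

\section{Centering without Scaling}\label{sec:center}

We now prove Theorem~\ref{thm:center}. We may assume that $a$ is an integer and that $N$ is large enough for the given pair $(x,s)$ to be $(\mu,N)$-central. Let $(x^*,s^*)$ be its $\mu$-center. We first show that $x^*$ can be read off from minors of polynomial range, and then explain how to center those.

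\subsection{Locality}

Let $Q:=N^{a+9}$. The \emph{level} of an edge $e$ is $\lfloor\log_Qx_e\rfloor$. The \emph{window} $H_t$ is obtained from $G$ by contracting the edges of level at least $t+2$ and deleting the edges of level at most $t-2$. The restriction of $(x,s)$ to the remaining edges is a $(\mu,N)$-central pair on $H_t$.

\begin{lemma}[Locality]\label{lem:local}
Let $(x',s')$ be the $\mu$-center of this pair on $H_t$. Every edge $e$ of level $t$ satisfies
\[
|x'_e-x^*_e|\le\frac{N^8}{Q}\,x^*_e.
\]
\end{lemma}
\begin{proof}
Denote the kept, contracted and deleted edges by $F$, $F^+$ and $F^-$. By Lemma~\ref{lem:mono}, the entries of both centers are within a factor $N^3$ of those of $(x,s)$. Define
\[
d_f:=x'_f-x^*_f\quad\text{for }f\in F,\qquad d_f:=x_f-x^*_f\quad\text{for }f\in F^-.
\]
This is the difference of $x'-x$, extended by zero, and $x^*-x$. Hence $d$ is a circulation in $G/F^+$. On the deleted edges we have $|d_f|\le N^3x_f<N^3Q^{t-1}$.

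\medskip\noindent\emph{Case 1: $|d_e|\le N^4Q^{t-1}$.} Since $x^*_e\ge Q^t/N^3$, the relative error is at most $N^7/Q$.

\medskip\noindent\emph{Case 2: $|d_e|>N^4Q^{t-1}$.} Some term $\lambda\chi$ of the decomposition of $d$ passes through $e$ and has $\lambda\ge|d_e|/m>N^3Q^{t-1}$. Its cycle avoids $F^-$, so $\chi$ is a cycle of $H_t$. Extend it through contracted edges to a cycle $\hat\chi$ of $G$. The vector $s'-s$ is a tension of $H_t$, and so it is orthogonal to $\chi$. The vector $s^*-s$ is a tension of $G$, and so it is orthogonal to $\hat\chi$. Subtracting the two equations gives
\begin{equation}\label{eq:cycle}
\sum_{f\in F}\chi_f(s^*_f-s'_f)=\sum_{f\in F^+}\hat\chi_f(s_f-s^*_f).
\end{equation}
On $F$, both centers have the product $\mu$, and therefore
\[
s^*_f-s'_f=\frac{\mu\,d_f}{x^*_fx'_f}.
\]
As $\chi$ conforms to $d$, no term on the left of \eqref{eq:cycle} is negative. On the right, each term has absolute value at most $N^3s_f\le N^4\mu/x_f\le N^4\mu\,Q^{-t-2}$. Keeping only the term of $e$ on the left, we get
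\[
\frac{|d_e|}{x^*_e}\le x'_e\cdot mN^4Q^{-t-2}\le N^3Q^{t+1}\cdot N^5Q^{-t-2}=\frac{N^8}{Q}.\qedhere
\]
\end{proof}

\subsection{Centering in a Polynomial Range}

\begin{lemma}\label{lem:bounded}
Let $P=m^{\Oh(1)}$ be a power of two, let $I:=[1/P,P]$, and let $1/\gamma=m^{\Oh(1)}$. Consider a pair $(x,s)$ with $\Oh(\log m)$-bit mantissas on a graph with at most $3m$ edges, and let $z^*$ be the flow of its $1$-center. Suppose that all entries of $x$, $s$ and $z^*$ lie in $I$. Then we can compute every entry of $z^*$ up to additive error $\gamma$ by solving $\Oh(\log m)$ small instances and performing $\tOh(m)$ bit operations.
\end{lemma}
\begin{proof}
The vector $z^*$ minimizes $\Phi(z):=\sum_e\Phi_e(z_e)$, where $\Phi_e(t):=s_et-\ln t$, subject to $z-x$ being a circulation. On $I$ we have $|\Phi_e'|\le P$ and $P^{-2}\le\Phi_e''\le P^2$. Choose a power of two $\eta=m^{-\Oh(1)}$ such that $1/P$ and all entries of $x$ are multiples of $\eta$, and such that $30m\eta P^5\le\gamma^2$. We maintain a feasible vector $z$ whose entries are multiples of $\eta$ in $I$. Initially $z=x$.

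\paragraph{One round.}
For each edge $e$, cut $I$ into $\Oh(\log m)$ pieces at $z_e$ and at the points $z_e\pm2^i\eta$ for $i\ge0$. Let $\Psi_e$ be the continuous function on $I$ that vanishes at $z_e$ and is linear on each piece, with the following slope: evaluate $\Phi_e'$ at the end of the piece that is farther from $z_e$, and round down to a multiple of $\eta$. The slopes are nondecreasing from left to right, so $\Psi_e$ is convex.

We replace $z$ by a minimizer $z'$ of $\Psi:=\sum_e\Psi_e$ among the feasible vectors with entries in $I$. This is a Minimum-Cost Flow problem with zero demands. A piece to the right of $z_e$ becomes a copy of $e$ whose capacity is the length of the piece and whose cost is its slope. A piece to the left becomes a reversed copy with the negated slope. Dividing by $\eta$ gives a small instance, and an integral optimum yields a vector $z'$ of multiples of $\eta$.

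\paragraph{Convergence.}
For every $t\in I$ we claim that
\begin{equation}\label{eq:sandwich}
\Phi_e(t)-\Phi_e(z_e)\le\Psi_e(t)+\eta P,\qquad
\Psi_e\Big(\frac{z_e+t}2\Big)\le\frac{\Phi_e(t)-\Phi_e(z_e)}2+\eta P^3.
\end{equation}
The first inequality holds because $\Phi_e'$ is increasing and rounding changes a slope by at most $\eta$. For the second, suppose that $t>z_e$, and let $0<r<(t-z_e)/2$. The piece containing $z_e+r$ ends no later than $z_e+2r+\eta$, so its slope is at most $\Phi_e'(z_e+2r)+\eta P^2$. Integrating over $r$ proves the inequality. If $t<z_e$, the slope at $z_e-r$ is at least $\Phi_e'(z_e-2r)-\eta P^2-\eta$, and we integrate in the same way.

The midpoint of $z$ and $z^*$ is feasible, so $\Psi(z')\le\Psi((z+z^*)/2)$. Summing \eqref{eq:sandwich} over the edges gives
\[
\Phi(z')-\Phi(z^*)\le\tfrac12\big(\Phi(z)-\Phi(z^*)\big)+6m\eta P^3.
\]
The initial gap is at most $3mP^2$. After $\log(1/\eta)$ rounds it is at most $15m\eta P^3$. Since $\nabla\Phi(z^*)$ is orthogonal to $z-z^*$, the gap is at least $\|z-z^*\|_2^2/(2P^2)$. Hence $\|z-z^*\|_2^2\le30m\eta P^5\le\gamma^2$.
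\end{proof}

\subsection{Proof of Centering without Scaling}

\begin{algorithm}[h]
\caption{$\textsc{Center}(x,s,\mu)$}\label{alg:center}
\begin{algorithmic}[1]
\State Build the window $H_t$ for every nonempty level $t$
\State In $H_t$, multiply the flows by $Q^{-t}$ and the slacks by $Q^t/\mu$
\State Approximate the $1$-center of the disjoint union of the windows \Comment{Lemma~\ref{lem:bounded}}
\State For each edge $e$ of level $t$, let $\tilde x_e$ be $Q^t$ times its computed flow in $H_t$
\State \Return $\tilde x$ and $\tilde s:=\trunc_{\log Q}(\mu/\tilde x)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
We run Algorithm~\ref{alg:center}. Each edge lies in at most three windows, so their union has at most $3m$ edges and is built with $\tOh(m)$ operations. The rescaling is exact, and it turns the $\mu$-center of each window into its $1$-center. The center of a disjoint union consists of the centers of its parts.

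After rescaling, the flows lie in $[Q^{-1},Q^2]$ and the slacks lie in $[N^{-1}Q^{-2},NQ]$. By Lemma~\ref{lem:mono}, the centers are within a factor $N^3$ of these values. Lemma~\ref{lem:bounded} thus applies with $P:=Q^3$ and $\gamma:=N^{-a-1}/P$, and it computes the flows of the window centers up to relative error $N^{-a-1}$. By Lemma~\ref{lem:local}, the selected entries of these centers differ from $x^*$ by a relative error of at most $N^8/Q=N^{-a-1}$. Hence $\tilde x$ has relative error at most $3N^{-a-1}$, and $\tilde s$ has relative error at most $5N^{-a-1}$. Both are below $m^{-a}$.
\end{proof}

\section{Fewer Operations on the Word RAM}\label{sec:word}

To prove Theorem~\ref{thm:word}, we run each step of the reduction in parallel and let the bits of a word act as processors.

\begin{lemma}\label{lem:sim}
Consider a randomized priority CRCW PRAM with $S$ processors and $S$ memory cells, where each processor has $\Oh(1)$ registers, and registers and cells hold $\ell\ge\log S$ bits. One step of this machine can be simulated by $(1+S/w)\,\ell^{\Oh(1)}$ word operations.
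\end{lemma}
\begin{proof}
For each bit position of each register, store the values at all processors as one string of $S$ bits. Store the memory in the same way. A string fills $\Oh(1+S/w)$ words. The local action of a processor is a fixed Boolean circuit of size $\ell^{\Oh(1)}$, which we evaluate for all processors at once by bitwise operations. Random words supply the random bits.

For the memory accesses, sort the $\Oh(S)$ requests and cells by address, with ties broken by type and processor number. Copy the relevant value along each run of equal addresses by doubling, and sort back. We sort with Batcher's bitonic network~\cite{Batcher}. Each of its $\Oh(\log^2S)$ layers compares the positions whose indices differ in one fixed bit $j$. The partners are aligned by shifting the strings by $2^j$ and masking, and the comparison is again a Boolean circuit. The doubling steps are handled in the same way. The masks, which hold the bits of the indices, are built with $\Oh(\log S)$ string shifts each.
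\end{proof}

For the small instances we use the parallel algorithm of Lee and Sidford~\cite{LS}. On $n'$ vertices and $m'$ edges, with integers bounded by $U$, it finds an integral minimum-cost flow with constant probability in $\sqrt{n'}\log^{\Oh(1)}(m'U)$ iterations. Each iteration has depth $\log^{\Oh(1)}(m'U)$ and work $m'\log^{\Oh(1)}(m'U)$, using the Laplacian solver of~\cite{PS}. Only the current iterate is carried from one iteration to the next, so $m'\log^{\Oh(1)}(m'U)$ processors and memory bits suffice.

\begin{proof}[Proof of Theorem~\ref{thm:word}]
In this proof we ignore factors that are polylogarithmic in $mL$.

\paragraph{The small instances.}
Each small instance of our reduction is a disjoint union of minors of the graph $G$ from Section~\ref{sec:mcf}. Every edge of such a minor is represented by a bundle of $\Oh(\log m)$ edges that describes a convex cost function. The subdivision vertices of $G$ have degree two and are pairwise nonadjacent. Hence all but at most $n+1$ vertices of a minor are subdivision vertices with at most two bundles.

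If such a vertex has one bundle, the net flow through it is determined by the demand. If it has two, then either net flow determines the other, and we merge the bundles by adding their cost functions. After this, every minor has at most $n+1$ vertices. We solve all minors simultaneously with the algorithm of Lee and Sidford. For each of them we keep the cheapest feasible result of $\Oh(\log(mL))$ independent runs, which is optimal with high probability. This takes $\sqrt n$ parallel steps with $m$ processors and cells. By Lemma~\ref{lem:sim}, the $\Oh(L\log m)$ small instances together cost
\[
L\cdot\sqrt n\cdot(1+m/w)=\Oh\big(\sqrt n\,(L+m)\big)
\]
word operations.

\paragraph{The remaining work.}
Apart from its recursive calls and small instances, a call of \textsc{Follow} with parameter $k$ uses only the following operations: sorting, maximum spanning forests, pointer jumping, subtree and root-path sums, arithmetic on short numbers, and additions, shifts and truncations of $\Oh(k+\log m)$-bit numbers. All of them take polylogarithmic parallel time with $mk$ processors and cells~\cite{JaJa}.

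We run the recursion sequentially and simulate each call on a PRAM of its own size. Arguments and results are moved to a prefix of the memory and copied as bit strings. There are $\Oh(L/k)$ calls with parameter $k$, and together they cost $(L/k)(1+mk/w)=\Oh(L+m)$ word operations. There are $\Oh(\log L)$ values of $k$.

Finally, the starting point, the exact evaluation of \eqref{eq:lift} and the rounding have the same form as a call with $k=\Oh(L)$. The input is concatenated into one bit string, with one bit per cell, by $\Oh(m)$ word operations, and the output is split in the same way. The total is $\tOh(\sqrt n\,(m+L))$.
\end{proof}

\appendix
\section{Problem Definitions}\label{app:problems}

A vector $f\in\mathbb R^E$ \emph{meets the demands} $b\in\mathbb Z^V$ if, at every vertex $v$, inflow minus outflow equals $b_v$.

\defproblem{Minimum-Cost Flow}
{A directed graph $(V,E)$ with capacities $u\in\mathbb Z_{\ge0}^E$, costs $c\in\mathbb Z^E$ and demands $b\in\mathbb Z^V$, all of absolute value at most $W$}
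{Among all $f$ with $0\le f\le u$ that meet the demands, find an integral one that minimizes $\ip cf$, or report that there is no such $f$}

\defproblem{Uncapacitated Minimum-Cost Flow}
{A directed graph $(V,E)$ with demands $b\in\mathbb Z^V$ and costs $c\in\mathbb Z^E$ under which no directed cycle is negative}
{Among all $x\ge0$ that meet the demands, find an integral one that minimizes $\ip cx$, or report that there is no such $x$}

\end{document}
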